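\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\av}{av}

\title{Homogenization of the Sinkhorn Riemannian metric and its curvature for empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
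As the regularization $\eps$ vanishes, the Sinkhorn Riemannian metric tends to a flat metric on measures with a fixed number of atoms, while on densities it approximates the curved geometry of Wasserstein space. We determine the limit when the number $N$ of atoms grows as $\eps\to0$. The atoms are sampled from a density bounded above and below on a cube of dimension $d\ge2$ and are moved by a smooth family of bi-Lipschitz maps. If $N\eps^{d/2}\to\lambda\in[0,\infty]$, the metric converges in probability to a deterministic limit. This is the flat metric for $\lambda=0$ and the Wasserstein metric for $\lambda=\infty$. In between it is a new metric, determined by the effective conductivity of the entropic self-transport plan of a Poisson process. For every $\lambda\in(0,\infty]$ all derivatives converge as well, and so do the Christoffel symbols and the curvature tensor wherever the limit is nondegenerate. For $\lambda=0$ we prove this when $N\eps^{d/2}(\log\log N)^{d/2}\to0$. We also show that the conductivity is smooth, lies strictly between $0$ and $1$, and decays at low intensity at a rate set by the critical radius of continuum percolation.
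\end{abstract}

\section{Introduction}

For compactly supported probability measures $\mu,\mu'$ on $\R^d$ and $\eps>0$, the entropic transport cost \cite{cuturi} and the Sinkhorn divergence \cite{genevay,feydy} are
\begin{align*}
\mathrm{OT}_\eps(\mu,\mu')&:=\inf_{\pi}\int|x-y|^2\,d\pi+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\mu'),\\
S_\eps(\mu,\mu')&:=\mathrm{OT}_\eps(\mu,\mu')-\tfrac12\mathrm{OT}_\eps(\mu,\mu)-\tfrac12\mathrm{OT}_\eps(\mu',\mu'),
\end{align*}
where $\pi$ ranges over couplings. If $\mu_t$ is obtained by moving $\mu$ with initial velocity field $v$, the \emph{Sinkhorn Riemannian metric} \cite{lavenant,shen} is
\[
g^\eps_\mu(v,v):=\lim_{t\to0}t^{-2}S_\eps(\mu,\mu_t).
\]
It is intended as a smooth and computable substitute for Otto's metric \cite{otto} on Wasserstein space. The latter assigns to $v$ the squared norm of its projection onto $T_\mu$, the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)$.

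Two convergence theorems support this interpretation. For a fixed number of atoms, Mordant and Xu \cite{mx} proved that $g^\eps_\mu(v,v)\to\int|v|^2d\mu$ together with all derivatives, so that the curvature converges too. For a bounded, compactly supported density of finite Fisher information, Xu \cite{xu} proved convergence to Otto's metric along smooth gradient fields. The two limiting geometries are quite different. With atoms, every motion has a cost and the geometry is flat. With a density, motions that preserve the density are free, and this is the source of the curvature of Wasserstein space.

In computations, for instance of the Sinkhorn natural gradient \cite{shen}, a density is replaced by a sample, and both the sample size and $1/\eps$ are large. Neither theorem says which geometry one then obtains. The proof in \cite{mx} needs the off-diagonal mass of the self-transport plan to be $o(\eps)$, whereas this mass is of order one once $\sqrt\eps$ reaches the spacing of the sample. Recent work on discretization, inference and the Levi-Civita connection in the Sinkhorn geometry \cite{lls,saidi,navas} is concerned with fixed $\eps$. We study the joint limit in the following setting.

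\begin{assumption}\label{ass}
Let $d\ge2$ and $Z:=[0,1]^d$. Let $z_1,z_2,\dots$ be independent with law $\nu$, where $\nu$ has a measurable density on $Z$ bounded above and below by positive constants. Let $U\subset\R^m$ be open, and let $p\mapsto\Phi_p$ be a smooth map from $U$ to the Banach space of Lipschitz maps $Z\to\R^d$, with each $\Phi_p$ bi-Lipschitz onto its image. Set
\[
\mu_p:=(\Phi_p)_\#\nu=\rho_p\,dx,\qquad \mu_p^N:=\frac1N\sum_{k=1}^N\delta_{\Phi_p(z_k)}.
\]
Finally, $\eps=\eps_N\to0$ and $\lambda_N:=N\eps^{d/2}\to\lambda\in[0,\infty]$.
\end{assumption}

This covers every density bounded above and below on a convex body, moved by a smooth family of diffeomorphisms of $\R^d$. We identify a direction $\dot p\in\R^m$ with the velocity field $v=(\partial_{\dot p}\Phi_p)\circ\Phi_p^{-1}$, and write $g^N$ for the pullback of $g^\eps$ to $U$ under $p\mapsto\mu_p^N$.

We prove that $g^N$ converges in probability to
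\begin{equation}\label{eq:limit}
G^\lambda_p(v,v):=\int|v|^2\,d\mu_p-\inf_{\varphi\in C_c^\infty(\R^d)}\int\sigma(\lambda\rho_p)\,|v-\nabla\varphi|^2\,d\mu_p
\end{equation}
(Theorem~\ref{thm:conv}). The function $\sigma\colon[0,\infty]\to[0,1]$ depends only on $d$. Its value $\sigma(\theta)$ is the effective conductivity of a Poisson process of intensity $\theta$ whose conductances are given by its own entropic self-transport plan. Since $\sigma(0)=0$ and $\sigma(\infty)=1$, the metric $G^0$ is the flat $L^2$ metric and $G^\infty$ is Otto's metric, both pulled back to $U$.

Our main result is that this convergence holds with all derivatives in $p$, for every $\lambda\in(0,\infty]$ (Theorem~\ref{thm:derivs}). Thus the Christoffel symbols and the curvature tensor converge wherever $G^\lambda$ is nondegenerate. In particular, the Wasserstein curvature of such a family is recovered from a sample as soon as $N\eps^{d/2}\to\infty$, however slowly, and without any smoothness of the density. For $\lambda=0$ we obtain convergence of the derivatives under the extra condition $\lambda_N(\log\log N)^{d/2}\to0$. We do not know whether this condition can be dropped.

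Lastly, we show that $\sigma$ is smooth with values in $(0,1)$ on $(0,\infty)$, and that $\log\sigma(\theta)\sim-r_c^2\,\theta^{-2/d}$ as $\theta\to0$, where $r_c$ is the critical radius of continuum percolation (Theorem~\ref{thm:sigma}). Hence the intermediate metrics differ from both endpoints in every direction outside $T_{\mu_p}$.

The starting point is the idea of \cite{mx} to treat the self-transport plan as a weighted graph and to use its Helmholtz decomposition. Homogenization of networks on point processes is a developed subject (see \cite{fag1,av}), and the variational definition of $\sigma$ and the use of oscillating test functions \cite{tartar} are standard there. Here, however, the conductances solve a nonlinear system involving the whole sample. Analyses of this system for graph Laplacians, such as \cite{wormell,landa}, take the number of neighbors of each point to infinity. A more serious difficulty is that each derivative in $p$ multiplies an edge flow by an unbounded function and then projects it onto gradients, so the $L^2$ bound on this projection used in \cite{mx} is not enough. We prove an estimate of Meyers type \cite{meyers} for it which is uniform in $N$ and holds up to the boundary, although the edge weights are degenerate and of unbounded range. Estimates of this type on percolation clusters appear in \cite{ad}.

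Section~\ref{sec:prelim} collects notation and defines $\sigma$. The convergence of the metric is proved in Section~\ref{sec:conv} and that of its derivatives in Section~\ref{sec:derivs}. Section~\ref{sec:sigma} studies the limit. A percolation argument is deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Self-transport}
Let $x_1,\dots,x_N$ be distinct points of mass $1/N$, and put $\cc_{kl}:=|x_k-x_l|^2/\eps$. The optimal entropic plan from this measure to itself is
\[
\pi_{kl}=\frac{K_{kl}}N,\qquad K_{kl}=u_ku_le^{-\cc_{kl}},
\]
where $u$ is the unique positive vector for which the rows of $K$ sum to $1$. In particular $u_k^2=K_{kk}\le1$. The matrix $K$ is symmetric with spectrum in $[0,1]$. Entropic plans and costs depend smoothly on the positions of the atoms. See \cite{lavenant,mx} for these facts.

\subsection{Operators on graphs}
For functions $X,Y$ on $[N]^2$, let $\langle X,Y\rangle:=\sum_{k,l}\pi_{kl}X_{kl}Y_{kl}$ and let $\|X\|_q$ be the $L^q(\pi)$ norm. For functions on $[N]$ we use the same notation with the uniform probability measure. A \emph{flow} is an antisymmetric $X$. We set
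\[
(\grad f)_{kl}:=f_l-f_k,\qquad(\dive X)_k:=\sum_lK_{kl}X_{kl},
\]
so that $\langle X,\grad f\rangle=-2\langle\dive X,f\rangle$ for flows. Let $\Pi_\pm$ be the orthogonal projections of $L^2(\pi)$ onto the mutually orthogonal spaces $\{(f_l\pm f_k)_{kl}:f\in\R^N\}$, and let $\Pi_\pm^\perp:=I-\Pi_\pm$. For a flow $X$ we have $\Pi_-X=\grad f$ with
\begin{equation}\label{eq:poisson}
f=Kf-\dive X.
\end{equation}
For symmetric $X$ we have $(\Pi_+X)_{kl}=f_k+f_l$ with $(I+K)f=\dive X$.

\begin{lemma}\label{lem:univ}
For every configuration, every $\eps>0$ and every $q\in[2,\infty)$,
\[
\sum_{k,l}\pi_{kl}e^{\cc_{kl}/2}\le2^{d/2},\qquad\|\Pi_+X\|_q\le q\|X\|_q,\qquad\|\Pi_-X\|_q\le N^{1-2/q}\|X\|_q.
\]
\end{lemma}

\begin{proof}
The function $2^{d/2}e^{-|x|^2/\eps}-e^{-|x|^2/2\eps}$ has a nonnegative Fourier transform, so it is positive definite. Testing it with the weights $u_k$ gives the first bound.

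For the second we may take $X$ symmetric. The operator $(I-K)/2$ has norm at most $1/2$ on $L^2$ and at most $1$ on $L^\infty$. By Riesz--Thorin its norm on $L^q$ is at most $2^{-2/q}\le1-1/q$. Hence $(I+K)^{-1}=\frac12\sum_{j\ge0}((I-K)/2)^j$ has norm at most $q/2$.

For the third, let $X$ be a flow and $\grad f=\Pi_-X$. If $s<s'$ are consecutive values of $f$, summing $\dive(X-\grad f)=0$ over $\{f\le s\}$ gives $\sum_{f_k\le s<f_l}K_{kl}(X_{kl}-f_l+f_k)=0$. Thus $s'-s\le\|X\|_\infty$, and $\|\Pi_-X\|_\infty\le N\|X\|_\infty$. Now interpolate with $L^2$.
\end{proof}

\subsection{Self-transport of a Poisson process}
Under $\PP_\theta$, let $\xi\subset\R^d$ be a Poisson process of intensity $\theta\in(0,\infty)$ with an extra point at the origin. Mecke's formula gives the mass transport identity
\begin{equation}\label{eq:mtp}
\E_\theta\sum_{y\in\xi}\Theta(\xi,y)=\E_\theta\sum_{y\in\xi}\Theta(\xi-y,-y)\qquad(\Theta\ge0).
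\end{equation}
The next proof adapts an argument used for matchings on infinite graphs \cite{bls}. For a finite or infinite configuration, put $u^{(0)}:=0$ and let $u^{(j+1)}_x\in(0,1]$ be the positive root $t$ of
\begin{equation}\label{eq:iter}
t\Big(t+\sum_{y\ne x}e^{-|x-y|^2}u_y^{(j)}\Big)=1.
\end{equation}

\begin{lemma}\label{lem:scaling}
Almost surely there is a unique $u\colon\xi\to(0,\infty)$ such that $K_{xy}:=u_xu_ye^{-|x-y|^2}$ has all row sums equal to $1$, and $u^{(j)}\to u$ pointwise. For $\xi$, and also for any finite configuration, $u^{(2j)}\le u\le u^{(2j+1)}$.
\end{lemma}

\begin{proof}
The map $u^{(j)}\mapsto u^{(j+1)}$ reverses order, and its fixed points are the solutions. So the even iterates increase to some $u^-$, the odd iterates decrease to some $u^+\ge u^-$, and every solution lies in between. By dominated convergence,
\[
(u_0^\pm)^2+\sum_{y\ne0}u_0^\pm u_y^\mp e^{-|y|^2}=1.
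\]
By \eqref{eq:mtp}, the sum has the same expectation for both choices of sign. Hence $u_0^+=u_0^-$ almost surely, and \eqref{eq:mtp} extends this to every point of $\xi$.
\end{proof}

Writing $D\chi(\xi,y):=\chi(\xi-y)-\chi(\xi)$, we define the \emph{effective conductivity}
\begin{equation}\label{eq:sigma}
\sigma(\theta):=2\inf_{\chi\in L^2(\PP_\theta)}\E_\theta\sum_{y\in\xi}K_{0y}\big(y_1-D\chi(\xi,y)\big)^2,\qquad\sigma(0):=0,\quad\sigma(\infty):=1.
\end{equation}
By isotropy, replacing the coordinate $y_1$ by $w\cdot y$ multiplies the infimum by $|w|^2$. Call $\chi$ \emph{local} if it is bounded and depends only on the points in some fixed ball. By \eqref{eq:mtp}, $\E_\theta\sum_yK_{0y}(D\chi)^2\le4\E_\theta\chi^2$. The infimum can therefore be restricted to a countable family of local functions that is dense in every $L^2(\PP_\theta)$. In particular $\sigma$ is measurable.

\subsection{Notation and assumptions}
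From now on Assumption~\ref{ass} is in force. We fix a closed ball $U'\subset U$ and a direction $\dot p$; statements about the full tensor follow by polarization. We write $h:=\sqrt\eps$, $x_k:=\Phi_p(z_k)$ and $v_k:=v(x_k)$. The bi-Lipschitz constants of $\Phi_p$ and the Lipschitz norms of each of its $p$-derivatives are bounded on $U'$. The letters $C,c,\gamma$ denote positive constants that may change from line to line and never depend on $N$ or on $p\in U'$.

\section{Convergence of the Sinkhorn Riemannian metrics}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, for every $\lambda\in[0,\infty]$ and every $p\in U$, we have $g^N_p\to G^\lambda_p$ in probability.
\end{theorem}

We first reduce $g^N$ to the energy of a current in a resistor network, which settles $\lambda=0$. For $\lambda>0$ we then bound $\Pi_-$ in a norm stronger than $L^2$, construct an approximate current, and compare it with the true one.

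\subsection{A decomposition of the Sinkhorn Riemannian metric}

The following identity rearranges the decomposition in \cite[Lemma~3.2]{mx}. It makes exact a cancellation that was found to leading order, for gradient fields, in \cite{xu}.

\begin{lemma}\label{lem:decomp}
Let $\omega_{kl}:=(x_l-x_k)\cdot(v_k+v_l)/(2h)$ and $\tau_{kl}:=(x_l-x_k)\cdot(v_l-v_k)/\eps$. Then
\begin{equation}\label{eq:decomp}
g^N(v,v)=\|v\|_2^2-2\|\Pi_-^\perp\omega\|_2^2+\frac\eps2\Big(\|\Pi_+^\perp\tau\|_2^2-\|h^{-1}\grad v\|_2^2\Big),
\end{equation}
and the last term is $O(\eps)$ uniformly on $U'$.
\end{lemma}

\begin{proof}
Let $\mathsf O(s,t)$ be the entropic cost between $\mu^N_{p+s\dot p}$ and $\mu^N_{p+t\dot p}$, and let $c_{kl}(s,t)$ be the corresponding matrix of squared distances. As $\mathsf O$ is symmetric, $g^N(v,v)=-\frac12\partial_s\partial_t\mathsf O(0,0)$. The envelope theorem gives $\partial_s\mathsf O=\sum\pi_{kl}\partial_sc_{kl}$. At the origin, $\partial_t\log\pi+\partial_tc/\eps$ has the form $f_k+f'_l$. Moreover $\partial_t\log\pi$ is orthogonal to all such functions, because the marginals are fixed. Hence $\partial_t\log\pi=-\eps^{-1}(I-\Pi_+-\Pi_-)\partial_tc$, and
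\[
g^N(v,v)=\sum_{k,l}\pi_{kl}\,v_k\cdot v_l+\frac1{2\eps}\big\langle\partial_sc,(I-\Pi_+-\Pi_-)\partial_tc\big\rangle.
\]
Now $\partial_sc=\eps\tau-2h\omega$ and $\partial_tc=\eps\tau+2h\omega$, where $\tau$ is symmetric and $\omega$ is a flow. This gives \eqref{eq:decomp}. Since $v$ is Lipschitz, $|\tau|+|h^{-1}\grad v|^2\le C\cc$, and Lemma~\ref{lem:univ} bounds the last term.
\end{proof}

By the law of large numbers, Theorem~\ref{thm:conv} thus amounts to
\begin{equation}\label{eq:goal}
2\|\Pi_-^\perp\omega\|_2^2\longrightarrow\mathcal R:=\inf_\varphi\int\sigma(\lambda\rho_p)|v-\nabla\varphi|^2d\mu_p\quad\text{in probability}.
\end{equation}
The case $\lambda=0$ is contained in the next lemma.

\begin{lemma}\label{lem:sub}
If $\lambda=0$, then $\E\sup_{U'}\|\Pi_-^\perp\omega\|_2^2\le CN^{-2/d}+C\exp(-c\lambda_N^{-2/d})$.
\end{lemma}

\begin{proof}
Join $k$ and $l$ when $|z_k-z_l|\le r_0N^{-1/d}$. For small $r_0$, the size $n_k$ of the component of $k$ is dominated by the progeny of a subcritical branching process, so $\E n_k^4\le C$. Choose a root $k^*$ in each component and set $f_k:=v_{k^*}\cdot(x_k-x_{k^*})/h$. With $\beta:=\lambda_N^{-2/d}$ we have $|f_k|\le Cn_k\sqrt\beta$. Within a component, $|\omega-\grad f|_{kl}\le Cn_kN^{-1/d}\sqrt{\cc_{kl}}$. Pairs in different components have $\cc_{kl}\ge c\beta$, so their $\pi$-measure is at most $Ce^{-c\beta}$ by Lemma~\ref{lem:univ}. Cauchy--Schwarz gives
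\[
\|\omega-\grad f\|_2^2\le C\Big(\frac1N\sum_kn_k^4\Big)^{1/2}\big(N^{-2/d}+(1+\beta)e^{-c\beta}\big).\qedhere
\]
\end{proof}

\subsection{Bounding the projection onto gradients}

For the rest of this section, $\lambda>0$. Fix a large constant $L$, chosen in Appendix~\ref{app}, and let $M$ be the power of two with $Lh\le1/M<2Lh$. Divide $Z$ into $M^d$ equal \emph{cells}, indexed by $a,b\in[M]^d$. We write $k\in a$ if $z_k$ lies in cell $a$, let $N_a$ be the number of such $k$, and put $\bar N:=N/M^d\asymp\lambda_N$. In the coordinates $y_k:=Mz_k$ the cells are unit cubes and $\cc_{kl}\asymp|y_k-y_l|^2$. By Lemma~\ref{lem:univ}, $\ell_{kl}:=1+|y_k-y_l|$ is bounded in every $L^q(\pi)$, $q<\infty$.

For a power of two $R\le M$, group the cells into cubic \emph{blocks} $Q$ of side $R$. Let $Q^+$ be the union of $Q$ and the blocks touching it. We write $\av$ for the average over all cells or blocks, and $\av_Q$ for the average over the cells of $Q$. Functions on cells are also viewed as functions on particles. For such a function, $|\nabla F|_a$ is the maximum of $|F_a-F_b|$ over the nearest neighbors $b$ of $a$. To $f\in\R^N$ we associate the energy densities
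\[
e_a:=\frac1{\bar N}\sum_{k\in a}\sum_lK_{kl}(f_k-f_l)^2,\qquad\tilde e_a:=\sum_b(1+|a-b|)^{-d-1}e_b,
\]
so that $\av e=\|\grad f\|_2^2$.

\begin{proposition}[Coarse graining]\label{prop:coarse}
Fix $\eta\in(0,1)$. For large $N$ there is an event $\mathcal E_N$ of probability at least $1-\eta$ on which there are cell functions $W,V\ge1$ such that the following hold for all $p\in U'$.
\begin{enumerate}[label=(\alph*)]
\item $\av W^q\le C_q$ for all $q<\infty$, and $\av V^\gamma\le C$. For each $R$, all but a proportion $CR^{-\gamma}$ of the blocks are \emph{regular}, meaning that $\av_{Q^+}W^{2d}\le C$.
\item $N_a\le\bar NW_a$, and $V_a^{-1}\le\sqrt{\bar N}\,u_k\le V_a$ for $k\in a$. Moreover $\bar N^{-1}\sum_{k\in a,\,l\in b}K_{kl}\le W_ae^{-c|a-b|^2}$.
\item For each $f\in\R^N$ there is a cell function $F$ with
\[
|\nabla F|_a\le W_a\tilde e_a^{1/2},\qquad\frac1{\bar N}\sum_{k\in a}(f_k-F_a)^2\le V_a\tilde e_a.
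\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. We work on $\mathcal E_N$ and let constants depend on $\eta$, but not on $R$.

We record two consequences. Call a function on cells or particles \emph{tame} if the average of some positive power $\gamma$ of its absolute value is at most $C$. Sums and products of tame functions are tame. By (a), (b) and H\"older's inequality, a tame cell function is tame on particles. In the same way (c) shows that $f-F$ is tame when $\|\grad f\|_2\le C$. Next, suppose that $|X_{kl}|\le Y_a^{(b-a)}$ for $k\in a$, $l\in b$. Then (a), (b) and H\"older's inequality give, for $1\le q'<q$,
\begin{equation}\label{eq:transfer}
\|X\|_{q'}\le C\sum_{j\in\mathbb Z^d}e^{-c|j|^2}\big(\av|Y^{(j)}|^q\big)^{1/q}.
\end{equation}
For example, $\|\grad F\|_{q'}\le C(\av|\nabla F|^q)^{1/q}$.

\begin{proposition}[Higher integrability]\label{prop:meyers}
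For every $q\in(2,\infty)$ there are $q'>2$ and $C$ such that, on $\mathcal E_N$ and for all $p\in U'$ and all $X$,
\[
\|\Pi_-X\|_{q'}+\big(\av|\nabla F|^{q'}\big)^{1/q'}\le C\|X\|_q.
\]
Here $\grad f=\Pi_-X$, and $F$ is given by Proposition~\ref{prop:coarse}(c).
\end{proposition}

The proof combines Lipschitz truncation, as in \cite{lewis}, with Gehring's absorption argument \cite{gehring}. At block size $R$ we truncate only at heights below a small power of $R$. This keeps the degenerate parts of the network negligible.

\begin{proof}
We may assume that $X$ is a flow with $\|X\|_q=1$, so $\av e\le1$.

\textbf{Step 1: truncation.} Fix $R$. Let $\MM$ be the Hardy--Littlewood maximal operator on the grid of blocks. Put $s:=2d/(d+1)$, whose Sobolev exponent is $s^*=2d/(d-1)$, and
\[
F_Q:=\av_QF,\qquad E_Q:=(\av_Qe)^{1/2},\qquad\Gamma_Q:=(\av_{Q^+}|\nabla F|^s)^{1/s}.
\]
The Sobolev--Poincar\'e inequality on a lattice box gives
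\begin{equation}\label{eq:sobolev}
\big(\av_{Q^+}|F-F_Q|^{s^*}\big)^{1/s^*}\le CR\,\Gamma_Q.
\end{equation}
By (c) and H\"older's inequality, $\av\Gamma^s\le C$, and $\Gamma_Q^2\le C\av_{Q^+}\tilde e$ on regular blocks. The part of $\tilde e$ coming from $|a-b|>R$ has average at most $C/R$. The remaining part has average at most $C(\MM E)_Q^2$ on $Q^+$. Since irregular blocks are rare, we obtain
\[
\Gamma\le C\MM E+\kappa,\qquad\kappa\ge0,\quad\av\kappa\le CR^{-\gamma}.
\]

Let $H:=\MM\MM E$, so that $H\ge\MM E\ge E$ and $\av H^2\le C$. For $t\ge1$, let $\mathcal B\subset[0,M]^d$ be the union of the blocks on which $H>t$ or $\MM\kappa>1$. Suppose that $\mathcal B$ is nonempty, as otherwise \eqref{eq:level} below is trivial. By \eqref{eq:sobolev}, $|F_Q-F_{Q'}|\le CR\Gamma_Q$ for adjacent blocks. The usual pointwise inequality \cite{hajlasz} then gives, for all blocks $Q,Q'$ with centers $y_Q,y_{Q'}$,
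\[
|F_Q-F_{Q'}|\le C|y_Q-y_{Q'}|\big((\MM\Gamma)_Q+(\MM\Gamma)_{Q'}\big).
\]
Outside $\mathcal B$ we have $\MM\Gamma\le Ct$. So there is a $C_1t$-Lipschitz function $\phi$ on $\R^d$ with $\phi(y_Q)=F_Q$ for all blocks outside $\mathcal B$. Define
\[
\zeta:=(C_1\sqrt d+2)\,t\operatorname{dist}(\cdot,\mathcal B),\qquad f'_k:=\operatorname{median}\big(\phi(y_k)-\zeta(y_k),\,f_k,\,\phi(y_k)+\zeta(y_k)\big).
\]
Then
\begin{equation}\label{eq:trunc}
|\grad f'|\le\max(|\grad f|,Ct\ell)\ \text{ everywhere},\qquad|\grad f'|_{kl}\le Ct\ell_{kl}\ \text{ if }y_k\in\mathcal B.
\end{equation}

Let $S$ be the set of $k$ with $f'_k\ne f_k$ or $y_k\in\mathcal B$. Let $A$ be the set of pairs with an endpoint in $S$, and put $\mathfrak m:=\|\ell\ind_A\|_2^2$. If $k\in S$ lies in a cell $a$ of a block $Q$ that does not touch $\mathcal B$, then $|f_k-F_Q|>2tR$. Hence $|f_k-F_a|>R$ or $|F_a-F_Q|>tR$.

Particles with $|f_k-F_a|>R$ contribute at most $CR^{-\gamma}$ to $\mathfrak m$, by tameness and Cauchy--Schwarz. By (b), the particles of a set $\mathcal C$ of cells contribute at most $C\av(W\ind_{\mathcal C})$. So irregular blocks contribute at most $CR^{-\gamma}$. Regular blocks that touch $\mathcal B$ or lie in it contribute at most $C\av\ind_{\mathcal B}\le C\av\ind_{H>t}+CR^{-\gamma}$. In any other regular block, \eqref{eq:sobolev} and H\"older's inequality give
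\[
\av_Q\big(W\ind_{|F-F_Q|>tR}\big)\le C\min(1,\Gamma_Q/t)^\alpha,\qquad\alpha:=s^*\Big(1-\frac1{2d}\Big)=\frac{2d-1}{d-1}>2.
\]
Altogether, for some $\gamma_0\in(0,1]$,
\begin{equation}\label{eq:mass}
\mathfrak m\le C\av\min(1,H/t)^\alpha+CR^{-\gamma_0}.
\end{equation}

\textbf{Step 2: absorption.} Let $T:=R^{\gamma_0/3}$ and $1\le t\le T$. Then $R^{-\gamma_0}\le t^{-3}$ and $\mathfrak m\le Ct^{-2}$. The inequality $\|X-\grad f\|_2\le\|X-\grad f'\|_2$ reads
\[
\sum_A\pi\big(|\grad f|^2-|\grad f'|^2\big)\le2\sum_A\pi X(\grad f-\grad f').
\]
By \eqref{eq:trunc}, the left side is at least $\av(E^2\ind_{\mathcal B})-Ct^2\mathfrak m$. The right side is at most $C\|X\ind_A\|_2\le C\mathfrak m^{1/2-1/q}$. With \eqref{eq:mass} this gives
\begin{equation}\label{eq:level}
\av(E^2\ind_{E>t})\le Ct^2\av\min(1,H/t)^\alpha+Ct^{-(1-2/q)}.
\end{equation}
Take $0<\delta\le\frac12\min(\alpha-2,1-2/q)$ and set $\Xi(r):=r^2\min(r,T)^\delta$. Multiply \eqref{eq:level} by $\delta t^{\delta-1}$ and integrate over $[1,T]$ to get
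\[
\av\Xi(E)\le1+C\delta\big(1+\av\Xi(H)\big),
\]
with $C$ independent of $\delta$ and $T$. Integrating the weak-type bound $\av\ind_{\MM Y>t}\le Ct^{-1}\av(Y\ind_{Y>t/2})$ against $\Xi'(t)\le3t\min(t,T)^\delta$ shows that $\av\Xi(\MM Y)\le C\av\Xi(Y)$ for $Y\ge0$, again uniformly. Thus $\av\Xi(H)\le C\av\Xi(E)$, and a small fixed $\delta$ yields $\av\Xi(E)\le3$.

A cell with $e_a>R^{d+1}$ lies in a block with $E>T$. Hence $\av(e\ind_{e>R^{d+1}})\le3R^{-\gamma_0\delta/3}$. This holds for every power of two $R\le M$, and trivially for $R>M$. Therefore $\av e^{1+\gamma}\le C$, and the same is true for $\tilde e$. By (a), (c) and \eqref{eq:transfer}, both $|\nabla F|$ and $\grad F$ are bounded in $L^{2+\gamma}$.

\textbf{Step 3: from cells to edges.} By (b) and (c), for $k\in a$,
\[
|(Kf)_k-F_a|\le Y_a:=CV_a\sum_bV_be^{-c|a-b|^2}\Big((W_bV_b\tilde e_b)^{1/2}+W_b|F_b-F_a|\Big).
\]
The function $Y$ is tame: use the subadditivity of $r\mapsto r^\gamma$ and apply H\"older's inequality for each value of $b-a$. Now \eqref{eq:poisson} gives $|\grad f|_{kl}\le Y_k+Y_l+X'_{kl}$, where
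\[
X'_{kl}:=|\grad F|_{kl}+|\dive X|_k+|\dive X|_l
\]
is bounded in $L^{2+\gamma}(\pi)$. If $|\grad f|_{kl}>4t$, then $Y_k>t$, or $Y_l>t$, or $|\grad f|_{kl}\le2X'_{kl}$. So for all $t\ge1$,
\[
\big\|\ind_{|\grad f|>4t}\grad f\big\|_2^2\le2\av(e\ind_{Y>t})+4\|X'\ind_{X'>2t}\|_2^2\le Ct^{-\gamma}.
\]
This bounds $\grad f$ in $L^{q'}(\pi)$ for some $q'>2$.
\end{proof}

\subsection{An approximate current}
Fix $p$ and omit it from the notation. In integrals, blocks are viewed as subsets of $Z$.

\begin{lemma}\label{lem:current}
There are flows $J=\omega-\grad\tilde f$, depending on $N$, and a deterministic field $\mathbf j\in L^2(\nu;\R^d)$ with the following properties. First, $\int\mathbf j\cdot\nabla\phi\,d\nu=0$ for all Lipschitz $\phi$. Second, $\E\|J\|_2^2\le C$, and in probability
\[
2\langle J,\omega\rangle\to\mathcal R,\qquad\|\dive J\|_1\to0.
\]
Third, for any block sizes $R=R_N\to\infty$, in probability
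\begin{equation}\label{eq:flux}
\sum_Q\Big|J_Q-\int_Q\mathbf j\,d\nu\Big|\to0,\qquad J_Q:=\sum_{k\in Q}\sum_l\pi_{kl}J_{kl}\frac{z_l-z_k}h.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\lambda<\infty$.

\textbf{The limiting current.} Under $\mathbf P$, let $x=\Phi(z)$ have law $\mu$ and, given $x$, let $\xi$ have law $\PP_{\lambda\rho(x)}$. Consider functions $X(x,\xi,y)$ with squared norm $\mathbf E\sum_{y\in\xi}K_{0y}X^2$. A \emph{trial field} is a function
\[
\nabla\varphi(x)\cdot y+\chi(x,\xi-y)-\chi(x,\xi),
\]
where $\varphi\in C_c^\infty$ and $\chi$ is a finite sum of products of a smooth function of $x$ and a local function of $\xi$. Let $J^\infty$ be the component of $v(x)\cdot y$ orthogonal to all trial fields. The admissible $\chi$ are dense in $L^2(\mathbf P)$. Using the countable family after \eqref{eq:sigma}, we may therefore minimize over $\chi$ separately for each $x$. This gives
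\[
2\,\mathbf E\sum_yK_{0y}J^\infty\,v(x)\cdot y=2\,\mathbf E\sum_yK_{0y}(J^\infty)^2=\mathcal R.
\]
The field $J^\infty$ changes sign under $(\xi,y)\mapsto(\xi-y,-y)$. By \eqref{eq:mtp}, orthogonality to the terms in $\chi$ then means that $\sum_yK_{0y}J^\infty=0$ almost surely. Put
\[
\mathbf j(z):=D\Phi(z)^{-1}\,\mathbf E\Big[\sum_yK_{0y}J^\infty y\,\Big|\,z\Big],
\]
where $D\Phi$ exists almost everywhere by Rademacher's theorem. Since $K_{0y}\le e^{-|y|^2}$, we have $\mathbf j\in L^2(\nu)$. If $\phi$ is Lipschitz, then $\phi\circ\Phi^{-1}$ has a Lipschitz extension to $\R^d$, whose gradient lies in $T_\mu$ by mollification. Orthogonality to the terms in $\varphi$ gives $\int\mathbf j\cdot\nabla\phi\,d\nu=0$.

\textbf{The view from one particle.} Let $\xi_k:=\{(x_l-x_k)/h:l\in[N]\}$. Given that $x_1$ is a Lebesgue point $x$ of $\rho$, the restriction of $\xi_1$ to any ball converges in total variation to that of $\PP_{\lambda\rho(x)}$. We can thus couple the sample with $(x,\xi)$ so that $x_1=x$, and so that $\xi_1=\xi$ on any fixed ball with probability tending to $1$. The sums $\sum_{y\in\xi_1,|y|>r}e^{-|y|^2/2}$ have small expectation for large $r$, uniformly in $N$. By induction on $j$, the iterates \eqref{eq:iter} of $\xi_1$ converge in probability to those of $\xi$ at all points of a fixed ball. By the two-sided bound in Lemma~\ref{lem:scaling}, so do the weights $u$.

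Given a trial field, put $\tilde f_k:=\varphi(x_k)/h+\chi(x_k,\xi_k)$ and $J:=\omega-\grad\tilde f$, so that $|J|\le C\ell$. Let $J'$ be $v(x)\cdot y$ minus the trial field, and consider
\begin{equation}\label{eq:four}
\mathsf H_k:=\sum_lK_{kl}J_{kl}\Big(J_{kl},\ \omega_{kl},\ 1,\ \frac{z_l-z_k}h\Big),\qquad\mathsf H:=\sum_yK_{0y}J'\big(J',\ v(x)\cdot y,\ 1,\ D\Phi(z)^{-1}y\big).
\end{equation}
The terms with $y$ in a fixed ball converge in probability. Lemma~\ref{lem:univ} and exchangeability control the remaining terms and give uniform integrability. Hence $\E|\mathsf H_1-\mathsf H|\to0$. Now let the trial field vary slowly with $N$ in such a way that $J'\to J^\infty$. Then $\E|\mathsf H_1-\mathsf H|\to0$ holds with $J^\infty$ in place of $J'$. The first and third components give $\E\|J\|_2^2\le C$ and $\E\|\dive J\|_1\to0$.

\textbf{Averaging.} The two remaining claims follow from
\begin{equation}\label{eq:lln}
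\E\sum_Q\Big|\frac1N\sum_{k\in Q}\mathsf H_k-\mathbf E[\mathsf H\ind_{z\in Q}]\Big|\to0.
\end{equation}
By exchangeability and approximation in $L^1(\mathbf P)$, it suffices to prove this when $\mathsf H_k=\mathsf H(x_k,\xi_k)$ for a bounded function $\mathsf H$ that depends on $\xi$ only within a ball of radius $r$. Given $x_1,x_2$ at distance more than $2rh$, the other sample points in the two balls of radius $rh$ around them are within total variation $O(1/N)$ of independent Poisson processes of intensity $N\rho$. The expected number of closer pairs with one member in $Q$ is at most $CN\nu(Q)$. So $\sum_{k\in Q}\mathsf H_k$ has variance at most $CN\nu(Q)$. As $N\nu(Q)\ge cR^d$, the left side of \eqref{eq:lln} is at most $CR^{-d/2}+\E|\mathsf H_1-\mathsf H|$, which tends to $0$.

\textbf{The case $\lambda=\infty$.} Put $u'_k:=(\lambda_N\rho(x_k)\int e^{-|y|^2}dy)^{-1/2}$ and $K'_{kl}:=u'_ku'_le^{-\cc_{kl}}$. For a polynomial $P$, the sum $\sum_lK'_{1l}P((x_l-x_1)/h)$ has conditional variance $O(1/\lambda_N)$ given $x_1$. Its conditional mean is bounded and tends, at Lebesgue points of $\rho$, to the mean of $P$ under $\mathcal N(0,I/2)$. So the sum converges to this mean in $L^2$. In particular the row sums $r_k$ of $K'$ satisfy $\E\|r-1\|_2^2\to0$. Next,
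\[
\frac4N\sum_{k,l}\big(\sqrt{K_{kl}}-\sqrt{K'_{kl}}\big)^2\le\frac1N\sum_{k,l}(K_{kl}-K'_{kl})\log\frac{K_{kl}}{K'_{kl}}=\frac2N\sum_k(1-r_k)\log\frac{u_k}{u'_k}.
\]
On $\mathcal E_N$ we have $|\log(u/u')|\le C+\log V$, which is bounded in $L^2$. Since $\eta$ is arbitrary, the left side tends to $0$ in probability. By Cauchy--Schwarz, so does $N^{-1}\sum|K_{kl}-K'_{kl}|\ell_{kl}^2$. This quantity has a bounded second moment, so it also tends to $0$ in mean. Thus the first two moments of $(x_l-x_1)/h$ under the weights $K_{1l}$ tend to $0$ and $I/2$ in $L^1$.

We now repeat the construction with $\chi=0$, replacing $\sum_yK_{0y}$ in \eqref{eq:four} by integration against $\mathcal N(0,I/2)$. We get $J^\infty=w(x)\cdot y$, where $w$ is the component of $v$ orthogonal to $T_\mu$, and $\mathbf j=\frac12D\Phi^{-1}(w\circ\Phi)$. Here $\int w\cdot v\,d\mu=\mathcal R$. The limit $\mathsf H$ depends only on $x$, so the variance bound behind \eqref{eq:lln} follows from independence.
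\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
It remains to prove \eqref{eq:goal} for $\lambda>0$. Let $\grad f=\Pi_-\omega$. Since $J-\Pi_-^\perp\omega$ is a gradient,
\[
\|\Pi_-^\perp\omega\|_2^2=\langle J,\Pi_-^\perp\omega\rangle=\langle J,\omega\rangle-\langle J,\grad f\rangle.
\]
So we must show that $\langle J,\grad f\rangle\to0$ in probability, and we may work on $\mathcal E_N$. Choose block sizes $R\to\infty$ so slowly that $R^2\le M$ and $R^3\|\dive J\|_1\to0$ in probability.

As $\|\omega\|_4\le C$, Proposition~\ref{prop:meyers} bounds $\grad f$ and $|\nabla F|$ in $L^{2+\gamma}$. View $F$ as a step function on $[0,M]^d$, extend it by reflection, and let $\hat F$ be its mollification at scale $R^2$. On a block, $|\nabla\hat F|$ and $R^2|\nabla^2\hat F|$ are at most $C$ times the average of $|\nabla F|$ over the cells within distance $CR^2$. Their suprema over blocks are therefore bounded in $L^{2+\gamma}$. Likewise the supremum of $|F-\hat F|$ over cells is $O(R^2)$ in $L^{2+\gamma}$. We evaluate $\hat F$ at the points $y_k$, and let $\mathbf w_Q$ be the mean of $\nabla\hat F$ on $Q$. Taylor's formula and \eqref{eq:transfer} give
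\begin{equation}\label{eq:taylor}
\|\grad\hat F\|_{2+\gamma}\le C,\qquad\big\|(\grad\hat F)_{kl}-\mathbf w_{Q(k)}\cdot(y_l-y_k)\big\|_2\le C/R,
\end{equation}
where $Q(k)$ is the block of $k$.

\textbf{The fine part.} Let $w:=f-\hat F$, and let $w'$ be its truncation at $\pm R^3$. Then $|\langle J,\grad w'\rangle|\le2R^3\|\dive J\|_1\to0$. Since $w/R^2$ is tame, $w\ne w'$ only for a proportion $CR^{-\gamma}$ of the particles. Moreover $|\grad(w-w')|\le|\grad w|$, which is bounded in $L^{2+\gamma}$. Hence $\|\grad(w-w')\|_2\le CR^{-\gamma}$, and $\langle J,\grad w\rangle\to0$ in probability.

\textbf{The coarse part.} By \eqref{eq:taylor} and the first property in Lemma~\ref{lem:current},
\begin{align*}
\langle J,\grad\hat F\rangle&=Mh\sum_Q\mathbf w_Q\cdot J_Q+O(\|J\|_2/R),\\
0=\int\nabla\hat F(Mz)\cdot\mathbf j(z)\,d\nu&=\sum_Q\mathbf w_Q\cdot\int_Q\mathbf j\,d\nu+O(1/R),
\end{align*}
and $Mh\le1/L$. Since $\mathbf w$ is bounded in $L^{2+\gamma}$, Cauchy--Schwarz and \eqref{eq:transfer} show that the blocks with $|\mathbf w_Q|>t$ contribute at most $Ct^{-\gamma}(1+\|J\|_2)$ to either sum. On the other blocks, the two sums differ by at most $t$ times the quantity in \eqref{eq:flux}. Letting $N\to\infty$ and then $t\to\infty$ gives $\langle J,\grad\hat F\rangle\to0$ in probability.\qed

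\section{Convergence of higher order derivatives}\label{sec:derivs}

\begin{theorem}\label{thm:derivs}
Under Assumption~\ref{ass}, suppose that either $\lambda\in(0,\infty]$, or $\lambda_N(\log\log N)^{d/2}\to0$. Then $G^\lambda$ is smooth on $U$, and for every $n$ and every closed ball $U'\subset U$,
\[
\|g^N-G^\lambda\|_{C^n(U')}\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{corollary}\label{cor:curv}
Under the same hypotheses, the Christoffel symbols and the Riemann curvature tensor of $g^N$ converge in probability to those of $G^\lambda$, uniformly on compact sets on which $G^\lambda$ is positive definite.
\end{corollary}

The corollary holds because these objects are continuous functions of a nondegenerate metric and its first two derivatives. The theorem rests on the following bounds.

\begin{proposition}\label{prop:bounds}
For every $n$ and $N\ge3$, $\|g^N\|_{C^n(U')}\le C_n(\log N)^{C_n}$ almost surely. If $\lambda>0$, then $\|g^N\|_{C^n(U')}\le C_n$ on $\mathcal E_N$.
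\end{proposition}

\begin{proof}
Write $\partial_i=\partial/\partial p_i$ and $\psi_i:=\partial_i\log\pi$. The marginals of $\pi$ are fixed, so as in Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:psi}
\psi_i=-\Pi_+^\perp\partial_i\cc.
\end{equation}
The ranges of $\Pi_\pm$ do not depend on $p$. Differentiating $\langle X-\Pi_\pm X,Y\rangle=0$ for a fixed $Y$ in the range gives the first of the two rules
\begin{equation}\label{eq:rules}
\partial_i(\Pi_\pm X)=\Pi_\pm\big(\partial_iX+\psi_i\Pi_\pm^\perp X\big),\qquad\partial_i\langle X,Y\rangle=\langle\partial_iX+\psi_iX,Y\rangle+\langle X,\partial_iY\rangle.
\end{equation}

Call \emph{basic} the constants, the functions $\cc$, $\omega$, $\tau$, the components of $h^{-1}\grad v$, and all their $p$-derivatives. Let $\mathscr A$ be the set of expressions built from basic ones by sums, products and $\Pi_+$. Let $\mathscr F$ be the set of expressions built from $\mathscr A$ by sums, multiplication by elements of $\mathscr A$, and $\Pi_-$. By \eqref{eq:psi} and \eqref{eq:rules}, both sets are closed under $\partial_i$. By \eqref{eq:decomp}, each derivative of $g^N(v,v)-\|v\|_2^2$ is a sum of terms $\langle X,Y\rangle$ and $\eps\langle X,Y\rangle$ with $X,Y\in\mathscr F$. The number and form of these terms do not depend on $N$. The derivatives of $\|v\|_2^2$ are bounded, so it remains to bound each fixed element of $\mathscr F$ in $L^2(\pi)$.

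All $p$-derivatives of $\Phi_p$ are Lipschitz and $\Phi_p$ is bi-Lipschitz. Hence each basic function is at most $C(1+\cc)$ in absolute value. Lemma~\ref{lem:univ} and H\"older's inequality then show that each $X\in\mathscr A$ satisfies
\[
\|X\|_q\le Cq^C\qquad\text{for all }q\in[2,\infty).
\]

Suppose $\lambda>0$ and work on $\mathcal E_N$. The property of being bounded in $L^q(\pi)$ for some $q>2$ is preserved by multiplication by elements of $\mathscr A$. By Proposition~\ref{prop:meyers} it is also preserved by $\Pi_-$. So it holds for each element of $\mathscr F$.

For arbitrary $\lambda$, consider instead the property that $\|X\|_{2+c/\log N}\le C(\log N)^C$ for some $c,C$. By H\"older's inequality with an exponent of order $\log N$, multiplication by an element of $\mathscr A$ preserves it, with $c/2$ in place of $c$. By the third bound of Lemma~\ref{lem:univ}, so does $\Pi_-$.
\end{proof}

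\begin{proof}[Proof of Theorem~\ref{thm:derivs}]
We use the interpolation inequality
\begin{equation}\label{eq:interp}
\|w\|_{C^n(U')}^2\le C\|w\|_{C^0(U')}\|w\|_{C^{2n}(U')}.
\end{equation}
Let $\lambda>0$. On $\mathcal E_N$ the $g^N$ are uniformly Lipschitz. By Theorem~\ref{thm:conv}, $G^\lambda$ is Lipschitz too. Using a finite net, and the fact that $\eta$ is arbitrary, we get $\|g^N-G^\lambda\|_{C^0(U')}\to0$ in probability. In particular $G^\lambda$ is a uniform limit of realizations of $g^N$ that are bounded in every $C^n$, so it is smooth. Now apply \eqref{eq:interp} to $g^N-G^\lambda$.

Next let $\lambda_N(\log\log N)^{d/2}\to0$. The same argument shows that $\|v\|_2^2\to G^0(v,v)$ in $C^n(U')$. Put $w:=g^N(v,v)-\|v\|_2^2$. For large $N$ we have $\eps\le N^{-2/d}$, so Lemmas~\ref{lem:decomp} and~\ref{lem:sub} show that $\E\|w\|_{C^0(U')}$ decays faster than any power of $1/\log N$. The first bound of Proposition~\ref{prop:bounds} and \eqref{eq:interp} finish the proof.
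\end{proof}

\section{The limiting metrics}\label{sec:sigma}

Join two points of a Poisson process of unit intensity when their distance is at most $r$. Let $r_c\in(0,\infty)$ be the critical value of $r$ for the existence of an infinite cluster.

\begin{theorem}\label{thm:sigma}
Let $d\ge2$. On $(0,\infty)$, the function $\sigma$ is smooth and satisfies $0<\sigma<1$. Moreover
\[
\lim_{\theta\to\infty}\sigma(\theta)=1,\qquad\lim_{\theta\to0}\theta^{2/d}\log\sigma(\theta)=-r_c^2.
\]
\end{theorem}

The last formula is an analogue of Mott's law, and we prove it by the critical path method of \cite{ahl,fag2}. We use two known facts. For $r<r_c$, the diameter of the cluster of the origin has an exponential tail \cite[Chapter~10]{penrose}. For $r>r_c$, with probability tending to $1$ as $t\to\infty$, there are at least $c_rt^{d-1}$ vertex-disjoint left-right crossings of $[-t,t]^d$; see \cite{tanemura} and \cite[Theorem~1]{fm}.

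\begin{proof}
\textbf{Lower bound.} Put $\beta:=\theta^{-2/d}$ and rescale to unit intensity. Then $K_{xy}=u_xu_ye^{-\beta|x-y|^2}$ and
\[
\sigma(\theta)=2\beta\inf_\chi\E_1\sum_yK_{0y}(y_1-D\chi)^2.
\]
Since $u\le1$, we have $1/u_x\le\Sigma_x:=\sum_ye^{-\min(\beta,1)|x-y|^2}$. Let $r>r_c$ and let $\chi$ be bounded. Along each crossing, the function $x\mapsto x_1-\chi(\xi-x)$ increases by at least $2t-2\|\chi\|_\infty$. Sum over disjoint crossings, take expectations and let $t\to\infty$. This gives $\E_1\sum_{|y|\le r}|y_1-D\chi|\ge c$, with $c$ depending only on $r$ and $d$. By Cauchy--Schwarz,
\[
c^2\le\frac{\sigma(\theta)}{2\beta}\,e^{\beta r^2}\,\E_1\sum_{|y|\le r}\Sigma_0\Sigma_y.
\]
The last expectation is finite, and it is independent of $\beta$ when $\beta\ge1$. So $\sigma>0$ and $\liminf_{\theta\to0}\beta^{-1}\log\sigma(\theta)\ge-r_c^2$.

\textbf{Upper bound.} Let $r<r_c$, and let $-\chi$ be the first coordinate of the barycenter of the cluster of the origin. Then $\chi$ has moments of all orders, and $y_1-D\chi=0$ for $|y|\le r$. For $\beta\ge1$,
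\[
\sigma(\theta)\le2\beta e^{-(\beta-1)r^2}\,\E_1\sum_ye^{-|y|^2}(y_1-D\chi)^2.
\]
The expectation is finite by \eqref{eq:mtp} and Cauchy--Schwarz. This proves the limit at $0$.

\textbf{The inequality $\sigma<1$.} In the original scale, take a stationary Poisson process of intensity $\theta$ and put $\Psi(z):=\sum_xu_xe^{-2|z-x|^2}$. The convolution of $e^{-2|\cdot|^2}$ with itself is a multiple of $e^{-|\cdot|^2}$. So Campbell's formula gives, for some $c_d>0$,
\[
\E\,|\partial_1\Psi(0)|^2=c_d\,\theta\,\E_\theta\sum_yK_{0y}(1-2y_1^2)\le c_d\,\theta\,(1-\sigma(\theta)),
\]
where we took $\chi=0$ in \eqref{eq:sigma}. If the left side vanished, then by isotropy and stationarity $\Psi$ would be almost surely constant. But $\Psi$ is positive, and it has infimum $0$ because the process has arbitrarily large holes.

\textbf{Smoothness and the limit at infinity.} Let $\nu$ be uniform. Let $w$ be a smooth divergence-free field of unit $L^2$ norm, supported in the interior of $Z$. Take $\Phi_{(r,s)}(z):=r(z+sw(z))$ for $r>0$ and small $|s|$. At $s=0$, in the direction $\partial_s$,
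\[
G^\lambda(v,v)=r^2\big(1-\sigma(\lambda r^{-d})\big).
\]
So $\sigma$ is smooth by Theorem~\ref{thm:derivs}. Now let $r=1$ and $\theta_j\to\infty$. By Theorem~\ref{thm:conv} we can choose increasing $N_j$ such that $\eps_j:=(\theta_j/N_j)^{2/d}\to0$, and such that $g^{N_j}(v,v)$ is within $1/j$ of $1-\sigma(\theta_j)$ with probability at least $1/2$. Along this sequence $\lambda=\infty$, so $g^{N_j}(v,v)\to0$ in probability. Hence $\sigma(\theta_j)\to1$.
\end{proof}

\begin{remark}
Let $0<\lambda<\infty$, and write $v=v'+w$ with $v'\in T_{\mu_p}$ and $w\perp T_{\mu_p}$. By \eqref{eq:limit},
\[
G^\lambda_p(v,v)=\|v'\|_{L^2(\mu_p)}^2+G_p^\lambda(w,w).
\]
By Theorem~\ref{thm:sigma}, the last term lies between $c\|w\|^2_{L^2(\mu_p)}$ and $(1-c)\|w\|^2_{L^2(\mu_p)}$ for some $c>0$. So $G^\lambda$ agrees with Otto's metric on gradients, and shrinks the density-preserving directions without collapsing them. It is positive definite whenever the fields $\partial_i\Phi_p$ are linearly independent. If $w\ne0$, then $g^N(v,v)$ tends to the Wasserstein value only for $\lambda=\infty$, and to the flat value only for $\lambda=0$.
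\end{remark}

\begin{example}[Dilating and rotating a disc]
Let $d=2$. Let $\Phi_*$ be a bi-Lipschitz map from $Z$ onto the centered disc of unit area, and choose $\nu$ so that $(\Phi_*)_\#\nu$ is uniform. Put $\Phi_{(r,\vartheta)}:=re^{\mathrm i\vartheta}\Phi_*$. Dilation is a gradient field and rotation is orthogonal to gradients. So for a constant $c>0$,
\[
G^\lambda=c\,\big(dr^2+\mathsf f(r)^2d\vartheta^2\big),\qquad\mathsf f(r):=r\sqrt{1-\sigma(\lambda r^{-2})}.
\]
This surface is flat for $\lambda=0$ and collapses to a half-line for $\lambda=\infty$. For $0<\lambda<\infty$, Theorem~\ref{thm:sigma} shows that $r-\mathsf f(r)$ is positive and tends to $0$ at both ends of $(0,\infty)$. It is thus neither convex nor concave. The Gauss curvature $-\mathsf f''/(c\,\mathsf f)$ therefore takes both signs. By Corollary~\ref{cor:curv} it is the limit of the curvature of $g^N$, although for each fixed $N$ that curvature tends to $0$ as $\eps\to0$ by \cite{mx}.
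\end{example}

\appendix
\section{Proof of Proposition~\ref{prop:coarse}}\label{app}

\textbf{Good cells.} Let $N^-$ and $N^+-N^-$ be Poisson variables with means $N/2$ and $3N/2$, independent of each other and of the $z_k$. With probability tending to $1$ we have $N^-\le N\le N^+$, and we include this in $\mathcal E_N$. Let $N_a^\pm$ be the number of the first $N^\pm$ points that lie in cell $a$. The pairs $(N_a^-,N_a^+)$ are independent, and their entries are Poisson with means comparable to $\bar N\ge L^d\lambda_N$.

Call $a$ \emph{good} if $N_a^-\ge\frac12\E N_a^-$, and \emph{bad} otherwise. Good cells have $N_a\ge c\bar N$. Two cells are $*$-adjacent if they touch, and a \emph{cluster} is a $*$-connected component of bad cells. The words adjacent and connected, without a star, refer to nearest neighbors. The probability that a cell is bad tends to $0$ as $L\to\infty$, uniformly for large $N$. By counting $*$-connected sets, we can therefore fix $L$ so that a given cell lies in a cluster of at least $j$ cells with probability at most $e^{-j}$. With probability tending to $1$ all clusters have diameter less than $M/10$, and we include this in $\mathcal E_N$ too.

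We use three random fields. First, let
\[
B_a:=1+\sum_b(1+|a-b|)^{-d-1}(N_b^+/\bar N)^{1/2}.
\]
All moments of $B_a$ are bounded, $N_a\le\bar NB_a^2$, and $B_b\le(1+|a-b|)^{d+1}B_a$. Second, let $s_a$ be $2$ plus the largest diameter of a cluster whose bounding box contains $a$ or a neighbor of $a$, with $s_a=2$ if there is none. A union bound gives $\PP(s_a>t)\le Ce^{-ct}$. Third, let $a'$ be a good cell nearest to $a$ and let $r_a:=|a-a'|$, with $r_a:=\sqrt dM$ if no cell is good. Then $\PP(r_a>t)\le Ce^{-ct^d}$. Since $d\ge2$, it follows that $\E e^{cr_a^2}\le C$.

\textbf{Bounds on the weights.} We have $N_a\ge\sum_{k,l\in a}K_{kl}\ge c(\sum_{k\in a}u_k)^2$, so $\sum_{k\in a}u_k\le C\sqrt{N_a}$. Insert this in $1/u_k=\sum_lu_le^{-\cc_{kl}}$ to get the lower bound in
\[
\frac c{B_a}\le\sqrt{\bar N}\,u_k\le CB_ae^{Cr_a^2}\qquad(k\in a).
\]
The upper bound follows by keeping only $l\in a'$ in the same sum and using the lower bound there. We also get $\bar N^{-1}\sum_{k\in a,\,l\in b}K_{kl}\le CB_a^2e^{-c|a-b|^2}$. This proves (b) for the functions $W$ and $V$ defined below.

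For $k\in a$ and $l\in b$, the lower bound gives $K_{kl}\ge c\,e^{-C|a-b|^2}/(\bar NB_a^2)$. Let $b$ be good, and let $\bar f_b$ be the mean of $f$ over its particles. By Jensen's inequality,
\begin{equation}\label{eq:cell}
\frac1{\bar N}\sum_{k\in a}(f_k-\bar f_b)^2\le CB_a^2e^{C|a-b|^2}e_a.
\end{equation}
If $a$ is good as well, then $|\bar f_a-\bar f_b|^2$ obeys the same bound.

\textbf{Filling the holes.} Let $S$ be a cluster. Since $d\ge2$, the complement of its bounding box in $[M]^d$ is connected, and it contains more than half of the cells. Call the component of $[M]^d\setminus S$ that contains it the \emph{exterior} of $S$. The complement of the exterior is the \emph{hull} $\hat S$, which is $*$-connected and lies in the bounding box. Let $\partial S$ be the set of exterior cells adjacent to $S$. These cells are good. The set $\partial S$ is $*$-connected, because the outer boundary of a $*$-connected subset of a lattice box, within any component of its complement, is $*$-connected; see \cite{dp} and \cite[Theorem~3]{timar}.

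Let $S^\circ$ consist of $S$ and all cells touching it. If $S'\ne S$ is another cluster, then $S^\circ$ is connected and avoids $S'$. So it lies either in $\hat S'$ or in the exterior of $S'$. In the first case the exterior of $S'$ is connected, avoids $S$ and contains more than half of the cells. Hence $\hat S\subset\hat S'$, and the inclusion is strict because $\partial S\subset\hat S'$.

Therefore, if $\hat S$ is maximal under inclusion, $S^\circ$ lies in the exterior of every other cluster. In particular $\partial S$ meets no hull. If $\hat S'$ is also maximal, the connected set $\hat S\cup S^\circ$ avoids $S'$ and so lies in its exterior. Thus distinct maximal hulls are disjoint.

Put $a^*:=a$ if $a$ lies in no hull. For each maximal hull $\hat S$, choose one cell of $\partial S$ and let it be $a^*$ for all $a\in\hat S$. Define $F_a:=\bar f_{a^*}$. For adjacent cells $a,b$ there are three possibilities: neither lies in a hull, both lie in the same maximal hull, or one lies in a maximal hull $\hat S$ and the other in $\partial S$. In each case $a^*$ and $b^*$ are joined by a self-avoiding $*$-path of good cells within distance $Cs_a$ of $a$. Applying \eqref{eq:cell} along this path gives $|\nabla F|_a\le Cs_a^CB_a\tilde e_a^{1/2}$. We set
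\[
W_a:=Cs_a^CB_a^2.
\]

For the second part of (c), join $a$ to $a^*$ by a shortest lattice path and replace each of its cells $b$ by $b'$. This produces a sequence of good cells from $a'$ to $a^*$ with steps of length at most $2\hat r_a+1$, where $\hat r_a:=\max\{r_b:|b-a|\le Cs_a\}$. Apply \eqref{eq:cell} to the pair $(a,a')$ and to each step. This gives (c) with
\[
V_a:=Cs_a^CB_a^2e^{C\hat r_a^2}.
\]

\textbf{Proof of (a).} All moments of $W_a$ are bounded. For small $\gamma$, Cauchy--Schwarz gives
\[
\E e^{\gamma\hat r_a^2}\le\sum_b\E\big[\ind_{Cs_a\ge|a-b|}\,e^{\gamma r_b^2}\big]\le C,
\]
so $\E V_a^\gamma\le C$ for a smaller $\gamma$. The first two claims follow from Markov's inequality, with failure probabilities that are summable over integer $q$.

Recompute $W_a$ after declaring every cell $b$ with $|b-a|>t$ to be good and to have $N_b^+=0$. This changes $B_a$ by $O(1/t)$ in every $L^q(\PP)$. It can only decrease $s_a$, and leaves it unchanged unless $s_a\ge ct$. So $W_a^{2d}$ changes by $O(1/t)$ in $L^2(\PP)$. By independence,
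\[
|\operatorname{Cov}(W_a^{2d},W_b^{2d})|\le\frac C{1+|a-b|},\qquad\text{and hence}\qquad\operatorname{Var}\big(\av_{Q^+}W^{2d}\big)\le\frac CR.
\]
By Chebyshev's inequality, $\av_{Q^+}W^{2d}$ exceeds its mean by more than $1$ with probability at most $C/R$. Markov's inequality and a union bound over the powers of two show that, outside an event of probability $\eta/4$, the proportion of such blocks is at most $C\eta^{-1}R^{-1/2}$ for every $R$.\qed

\end{document}
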